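\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\hp}{\hat p}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tv}{\operatorname{TV}}
\newcommand{\accept}{\textsf{accept}}
\newcommand{\reject}{\textsf{reject}}
\newcommand{\inacc}{\textsf{inaccurate}}

\title{Optimal Tradeoffs Between Samples and Predictor Calls\\ in Augmented Testing of Discrete Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
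Aliakbarpour, Indyk, Rubinfeld and Silwal showed that an untrusted prediction of a distribution can reduce the number of samples needed to test it. Their testers read the prediction for free. We ask how many of its entries a tester must read, and determine the answer up to constant factors for all three of their problems.

Let $n$ be the domain size, $\eps$ the proximity parameter and $\alpha$ the suggested accuracy of the prediction. Throughout the range of sample sizes $s$ in which the prediction matters, closeness testing takes $\Theta\big(n/(s\eps^4)+\alpha n^2/(s^2\eps^4)\big)$ calls to the predictor. The lower bound also holds for the number of bits in an arbitrary conversation with the predictor. Our tester adapts to an unknown accuracy at a constant-factor cost, which removes a $\log\log$ overhead from the earlier work. Identity and uniformity testing follow a different law: extra samples divide the number of calls by the square of an overload parameter of the balls-into-bins process.
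\end{abstract}

\section{Introduction}

A distribution tester decides from samples whether an unknown distribution $p$ over $[n]$ equals a distribution $q$ or is $\eps$-far from it in total variation distance. When $q$ is known (\emph{identity testing}, or \emph{uniformity testing} if $q$ is uniform), this takes $\Theta(\sqrt n/\eps^2)$ samples \cite{Pan08,VV17}. When $q$ must also be sampled (\emph{closeness testing}), it takes $\Theta(\sqrt n/\eps^2+n^{2/3}/\eps^{4/3})$ samples \cite{BFRSW13,CDVV14}.

Aliakbarpour, Indyk, Rubinfeld and Silwal \cite{AIRS24} gave the tester a predicted distribution $\hp$ and a suggested accuracy $\alpha$. The tester may decline to answer when $\hp$ is not $\alpha$-close to $p$, but a bad prediction must not lead it to a wrong verdict. They proved that closeness testing then takes $\Theta(S_\alpha)$ samples, where
\[
S_\alpha:=\frac{\sqrt n}{\eps^2}+\frac{n^{2/3}\alpha^{1/3}}{\eps^{4/3}} .
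\]
For identity testing, $O(1/(d-\alpha)^2)$ samples suffice whenever $d:=\tv(q,\hp)$ exceeds $\alpha$.

These results take all $n$ values of $\hp$ as input. If the prediction comes from a learned model or a remote archive, each value costs a model evaluation or a lookup, which may be more expensive than a sample. The closeness tester of \cite{AIRS24} can be run with one evaluation per sample. Is that necessary? Can a few more samples replace many evaluations? We answer these questions by finding the whole tradeoff between the two resources.

\subsection{Our approach and problem formulation}

A \emph{call} submits an element $i\in[n]$ and returns $\hp_i$. Calls may depend on the samples and on earlier answers. The correctness requirements are those of \cite{AIRS24}.

\begin{definition}
An \emph{$(s,Q)$-tester} receives $n,\eps,\alpha$. It draws at most $s$ samples from each unknown distribution, makes at most $Q$ calls, and outputs \accept, \reject{} or \inacc. For all $p,q,\hp$, each of the following errors has probability at most $1/10$:
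\begin{itemize}
\item outputting \inacc{} when $\tv(p,\hp)\le\alpha$;
\item outputting \reject{} when $p=q$;
\item outputting \accept{} when $\tv(p,q)>\eps$.
\end{itemize}
An identity tester also receives $q$ and the number $d=\tv(q,\hp)$.
\end{definition}

We refer to \accept{} and \reject{} as \emph{verdicts}. We supply $d$ because the tester can no longer compute it for free. Our identity tester needs only a lower bound on $d$, and a false one cannot cause a wrong verdict.

\subsection{Our results}

\paragraph{Closeness testing.} Below $S_\alpha$ samples no tester exists, and above $S_1$ samples no prediction is needed, both up to constants. Our first result covers everything in between.

\begin{theorem}[Informal version of Theorem~\ref{thm:close}]
For $S_\alpha\ll s\ll S_1$, the optimal number of calls for closeness testing is $\Theta(Q_\alpha(s))$, where
\[
Q_\alpha(s):=\frac{n}{s\,\eps^4}+\frac{\alpha\,n^2}{s^2\eps^4}.
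\]
Moreover, a tester that runs an arbitrary interactive protocol with a party who knows $\hp$ must exchange $\Omega(Q_\alpha(s))$ bits.
\end{theorem}

Combined with the lower bound of \cite{AIRS24}, this says that the sample complexity with $Q$ calls is
\[
\Theta\left(S_\alpha+\min\left\{\frac{n^{2/3}}{\eps^{4/3}},\ \frac{n}{Q\eps^4}+\frac{n}{\eps^2}\sqrt{\frac{\alpha}{Q}}\right\}\right).
\]
A sample-optimal tester thus needs as many calls as samples, whenever the prediction helps at all. Away from that endpoint the saving is polynomial. For constant $\eps$ and $\alpha\le n^{-0.4}$, a tester with $n^{0.6}$ samples needs only $O(n^{0.4})$ calls. At the other endpoint there is a jump: $o(n^{1/3}/\eps^{8/3}+\alpha n^{2/3}/\eps^{4/3})$ calls are asymptotically no better than none.

The bound on bits shows that richer predictors help little. One could let the tester sample from $\hp$, ask for the mass of an interval, or ask for the $k$-th most likely element. If requests and replies have $O(\log n)$ bits, such features save at most a factor $O(\log n)$.

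\paragraph{Unknown accuracy.} The search procedure of \cite{AIRS24} handles an unknown $\alpha^*=\tv(p,\hp)$ with an $O(\log\log(n/\eps))$ overhead. For closeness testing we remove it.

\begin{theorem}[Informal version of Theorem~\ref{thm:search}]
Without knowing $\alpha^*$, one can test closeness with $O(S_{\alpha^*})$ expected samples. With $O(s)$ samples, where $S_{\alpha^*}\ll s\le n$, one can do so with $O(Q_{\alpha^*}(s))$ expected calls.
\end{theorem}

\paragraph{Identity and uniformity testing.} Let $\Delta=d-\alpha$. If $\Delta\le0$, the prediction does not help \cite{AIRS24}. If $\Delta>0$, then $O(\sqrt n/\max(\eps,\Delta)^2)$ samples suffice with no calls: when $\Delta>\eps$, run a standard tester at distance $\Delta/2$ and replace \accept{} by \inacc. Define
\[
J(\lambda,\kappa):=1+\sqrt{\lambda\kappa}+\frac{\kappa}{\ln(2+\kappa/\lambda)} .
\]
Roughly, this is the amount by which a $\Poi(\lambda)$ variable exceeds its mean with probability $e^{-\kappa}$.

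\begin{theorem}[Informal version of Theorem~\ref{thm:id}]
For $1/\Delta^2\ll s\ll\sqrt n/\max(\eps,\Delta)^2$, the optimal number of calls for identity testing and for uniformity testing is $\Theta\big(1/(J\Delta)^2\big)$, where $J=J\big(s/n,\ln(s\Delta^2)\big)$.
\end{theorem}

For example, let $\eps=\Delta=n^{-1/3}$. The number of calls has order $n^{2/3}$ for all $n^{2/3}\ll s\le n^{0.99}$. It falls to $n^{2/3}(\log\log n/\log n)^2$ at $s=n$, and is $n^{5/3}/(s\log n)$ for $n\log n\le s\ll n^{7/6}$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.6}
\caption{Optimal bounds, up to constant factors.}
\begin{tabular}{|l|c|c|c|}
\hline
Property & Samples, free calls \cite{AIRS24} & Samples, no calls & Calls in between\\
\hline
Closeness & $S_\alpha$ & $S_1$ & $\frac{n}{s\eps^4}+\frac{\alpha n^2}{s^2\eps^4}$\\
\hline
Identity/Uniformity & $\min\big(\frac1{\Delta^2},\frac{\sqrt n}{\eps^2}\big)$ & $\frac{\sqrt n}{\max(\eps,\Delta)^2}$ & $\frac1{(J\Delta)^2}$\\
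\hline
\end{tabular}
\end{table}

\subsection{Related works}

We know of no earlier bounds on predictor calls in the model of \cite{AIRS24}. Its extensions to privacy \cite{ABCR25} and to independence testing \cite{AAS26} also take the prediction as an explicit input. The closest results concern other models.

\begin{itemize}
\item \emph{Verification queries.} Black and Ye \cite{BY25} test a distribution hidden in a contaminated source, with a truthful oracle that says whether a sample is genuine. For a constant contamination rate, they prove that uniformity takes $\Theta(n/(s\eps^4))$ queries and closeness takes $\Theta(n^2/(s^2\eps^4))$. These expressions reappear in $Q_\alpha$, and we share their idea of spending queries on collisions. Their queries compensate for contamination and do not lower the sample complexity below the standard one. Our predictor does lower it, is only approximately right, and may be entirely wrong.
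\item \emph{Trusted probability oracles.} Exact or pointwise accurate oracles allow much cheaper testing and estimation \cite{CR14,Eden21}. Those algorithms rely on the oracle's accuracy for correctness.
\item \emph{Communication and proofs.} Andoni, Malkin and Nosatzki \cite{AMN19} show that two parties with $s$ samples each need $\tilde\Theta(n^2/s^2)$ bits to test closeness at constant $\eps$. In our problem one party holds both samples. Chiesa and Gur \cite{CG18} study testers helped by a prover who knows the input exactly.
\end{itemize}

\paragraph{Algorithms with few predictions.} Im, Kumar, Petety and Purohit \cite{IKPP22} studied how to economize on predictions in online caching.

\paragraph{Techniques.} Matching a small sample against a large one appears in \cite{BV15,DGKR19}. Our weights are a truncated form of the augmented flattening of \cite{AIRS24}, which builds on \cite{DK16}. Hadar and Shayevitz \cite{HS19} select extreme observations to estimate a correlation cheaply, and our identity tester applies that idea to counts. Our hard instances adapt those of \cite{Pan08,BFRSW13,DK16,AIRS24}. The bound on bits combines an inequality of Hadar, Liu, Polyanskiy and Shayevitz \cite{HLPS19} with the direct-sum method of \cite{BJKS04}. Woodruff and Zhang \cite{WZ14} earlier combined Gap-Hamming and disjointness lower bounds in a similar spirit.

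\subsection{Notation and organization}

\paragraph{Notation.} We write $x_+=\max(x,0)$ and $\E[X;\mathcal E]=\E[X\mathbf 1_{\mathcal E}]$. Information is measured in nats. In theorem statements, $c$ is a sufficiently small and $C$ a sufficiently large absolute constant. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and in the lower bounds they do not depend on $c$ or $C$.

\paragraph{Organization.} Section~\ref{sec:overview} outlines the proofs. Section~\ref{sec:id} treats identity and uniformity, and Section~\ref{sec:close} treats closeness. The standard facts we use are stated in Appendix~\ref{sec:facts}.

\section{Overview of our proofs}\label{sec:overview}

\paragraph{Upper bound for identity testing.} As in \cite{AIRS24}, an accurate prediction gives a set $T$ with $p(T)\ge q(T)+\Delta$. One call decides membership in $T$. We make $q$ uniform, throw the samples into bins, and keep only those that overflow a height about $J$ above the mean load. Raising a bin's rate by a factor $1+\Delta$ raises its expected overflow by a factor $1+\Omega(J\Delta)$. The expected overflow is convex in the rate, so spreading the excess mass unevenly cannot reduce this gain.

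\paragraph{Lower bound for uniformity testing.} We perturb the uniform distribution by random signs that the predictor knows. The information in a call is about $\Delta^2$ times the squared deviation of the corresponding counts. Deviations much larger than $J$ are too rare to matter.

\paragraph{Upper bound for closeness testing.} We match $k$ samples against a pool of $s$ samples, and check whether matched samples tend to come from the same source. The predictor is used to discount matches on heavy elements. The signal is $\Omega(ks\eps^2/n)$ for every prediction, and the variance is $O(k(s/n+\alpha))$ for an accurate one. Comparing them gives $k\approx Q_\alpha(s)$. The variance can be measured before looking at the sources. Hence the tester can try many budgets and still run only one test, which is why adaptation is cheap.

\paragraph{Lower bounds for closeness testing.} We add about $s$ heavy elements that the predictor knows and about $\alpha s$ that it misses. The first group wastes calls, and the second dilutes the calls that are not wasted. After an undetectable modification, the yes and no instances have the same law of counts and the same law of predictions. They differ only in the correlation between the two. We show that each call, and each bit, reveals $O(1/Q_\alpha(s))$ information about it.

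\section{Identity and uniformity testing}\label{sec:id}

\begin{theorem}\label{thm:id}
Let $0<\eps\le1/40$, $0\le\alpha<d\le1/4$ and $\Delta=d-\alpha$. Suppose that
\[
C/\Delta^2\le s\le c\sqrt n/\max(\eps,\Delta)^2,
\]
and put $\kappa=\ln(s\Delta^2)$ and $J=J(s/n,\kappa)$. For every $q$ there is an $(s,O(1/(J\Delta)^2))$-tester for identity to $q$. If $q$ is uniform, every $(s,Q)$-tester has $Q=\Omega(1/(J\Delta)^2)$.
\end{theorem}

The theorem follows from Propositions~\ref{prop:idub} and~\ref{prop:idlb}. We assume its hypotheses throughout this section, so $\kappa\ge\ln C$ is large. Changing $\lambda$ by a constant factor changes $J(\lambda,\kappa)$ by at most a constant factor. We also have
\begin{equation}\label{eq:JD}
J\Delta=O(1).
\end{equation}
Indeed, $n\ge e^{2\kappa}$, so $\lambda=s/n$ satisfies $\lambda\Delta^2\le e^{-\kappa}$. This bounds $\Delta\sqrt{\lambda\kappa}$. For the last term of $J$, either $\Delta\le e^{-\kappa/4}$ and $\Delta\kappa=O(1)$, or $\lambda\le e^{-\kappa/2}$ and the term is at most $2$.

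Both bounds use the following lemma, proved in Section~\ref{sec:overload}.

\begin{lemma}\label{lem:overload}
There are constants $c_1>0$ and $C_1,\kappa_0\ge1$ such that the following hold for all $\lambda>0$, $\kappa\ge\kappa_0$ and $N\sim\Poi(\lambda)$.
\begin{enumerate}
\item[(a)] $\E\big[(N-\lambda)^2;\ |N-\lambda|>C_1J(\lambda,\kappa)\big]\le\lambda e^{-2\kappa}$.
\item[(b)] Some integer $t\ge0$ satisfies $t+1-\lambda\ge c_1J(\lambda,\kappa)$ and $\Pr[N\ge t]\ge e^{-\kappa/2}$.
\end{enumerate}
\end{lemma}

\subsection{Upper bound for identity testing}

We first make $q$ uniform, by a variant of Goldreich's reduction \cite{Gol16}. Choose positive integers $r_i\ge nq_i$ with $\sum_ir_i=2n$, and give element $i$ its own $r_i$ \emph{bins}. The numbers $q'_i=r_i/n-q_i$ form a known distribution. To throw a ball, draw $i$ from $(p+q')/2$ and pick one of its bins uniformly. If $p=q$, the ball is uniform over the $2n$ bins.

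Let $T=\{i:\hp_i>q_i\}$, let $T'$ be the set of bins of elements of $T$, and let $u=|T'|/(2n)$. One call decides whether a bin is in $T'$. If $\tv(p,\hp)\le\alpha$, then $p(T)\ge\hp(T)-\alpha=q(T)+\Delta$. In that case a ball lands in $T'$ with probability at least $u+\Delta/2$.

Set $\lambda=s/(4n)$ and take $t$ from Lemma~\ref{lem:overload}(b). Define
\[
\phi(\xi)=\E\big[(\Poi(\xi)-t)_+\big],\qquad g=\frac{\lambda\phi'(\lambda)}{\phi(\lambda)},\qquad\gamma=\frac{g\Delta}2 .
\]

\begin{algorithm}[Overflow tester]\label{alg:id}\leavevmode
\begin{enumerate}
\item Throw $\Poi(s/2)$ balls, outputting \inacc{} instead if this number exceeds $s$. Let $N_j$ be the load of bin $j$, and let $\psi_j=(N_j-t)_+$.
\item Let $R=\sum_j\psi_j/(2n\phi(\lambda))$. If $R>100$, output \reject.
\item Draw $O(1/\gamma^2)$ bins independently with probabilities proportional to $\psi_j$. Let $\hat Y$ be $R$ times the fraction of them in $T'$. (If $R=0$, let $\hat Y=0$.)
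\item Draw $O(1/\gamma^2)$ uniform bins, and let $\hat u$ be the fraction of them in $T'$.
\item Output \reject{} if $\hat Y-\hat u>\gamma/2$, and \inacc{} otherwise.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:idub}
Algorithm~\ref{alg:id} is an $(s,O(1/(J\Delta)^2))$-tester.
\end{proposition}

\begin{proof}
For $N\sim\Poi(\xi)$ we have $\phi'(\xi)=\Pr[N\ge t]$, so $\phi$ is convex. Fact~\ref{f:poi}(i) gives
\begin{equation}\label{eq:stein}
\xi\phi'(\xi)=\E[N;N>t]=\E[(N-\xi)(N-t)_+].
\end{equation}

\paragraph{Number of calls.} Take $\xi=\lambda$. The last expression in \eqref{eq:stein} is at least $(t+1-\lambda)\phi(\lambda)$, so $g=\Omega(J)$. Since $t>\lambda-1$, Lemma~\ref{lem:overload}(a) gives
\[
g\phi(\lambda)\le C_1J(\lambda,\kappa)\phi(\lambda)+2\lambda e^{-2\kappa}.
\]
The left side equals $\lambda\Pr[N\ge t]\ge\lambda e^{-\kappa/2}$, so the last term is at most half of it. Thus $g=\Theta(J)$. By \eqref{eq:JD} we have $\gamma=O(1)$, and the algorithm makes $O(1/(J\Delta)^2)$ calls.

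\paragraph{Mean and variance.} The loads are independent Poisson variables, with rates $\lambda_j$. Let
\[
Y=\frac{1}{2n\phi(\lambda)}\sum_{j\in T'}\psi_j .
\]
If $p=q$, then $\E Y=u$ and $\E R=1$. If $\tv(p,\hp)\le\alpha$, then $\sum_{j\in T'}(\lambda_j-\lambda)\ge n\lambda\Delta$. Bounding $\phi$ below by its tangent at $\lambda$ then gives $\E Y\ge u+\gamma$.

By Fact~\ref{f:poi}(ii), $\Var\psi_j\le\lambda_j\phi'(\lambda_j)$. If $\lambda_j\le\lambda$, this is at most $g\phi(\lambda)$. For larger rates, \eqref{eq:stein} gives
\[
\frac{\xi\phi'(\xi)}{\phi(\xi)}=1+\frac{t}{\E[N-t\mid N>t]} .
\]
This is nonincreasing in $\xi$, because the Poisson family has monotone likelihood ratios. So $\Var\psi_j\le g\phi(\lambda_j)$ if $\lambda_j\ge\lambda$. Summing over $T'$, we obtain for every $p$
\[
\Var Y\le\nu\,(1+\E Y),\qquad\text{where}\quad
\nu=\frac{g}{2n\phi(\lambda)}=\frac{2g^2}{s\,\phi'(\lambda)}\le8\gamma^2e^{-\kappa/2}.
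\]

\paragraph{Proof of correctness.} The cutoff in Step 1 has probability at most $0.01$. Given loads with $R\le100$, Hoeffding's inequality gives $|\hat Y-Y|\le\gamma/8$ and $|\hat u-u|\le\gamma/8$ with probability at least $0.99$.

If $p=q$, then $\Pr[R>100]\le0.01$ and $\Pr[Y>u+\gamma/4]\le32\nu/\gamma^2\le0.01$. So \reject{} has probability below $1/10$. If $\tv(p,\hp)\le\alpha$, then
\[
\Pr[Y\le u+3\gamma/4]\le\frac{\nu(1+\E Y)}{(\E Y-u-3\gamma/4)^2}\le\frac{16\nu(2+\gamma)}{\gamma^2}\le0.01,
\]
because the second expression decreases in $\E Y\ge u+\gamma$. So \inacc{} has probability below $1/10$. The algorithm never outputs \accept.
\end{proof}

\subsection{Lower bound for uniformity testing}

\begin{proposition}\label{prop:idlb}
Every $(s,Q)$-tester for uniformity has $Q=\Omega(1/(J\Delta)^2)$.
\end{proposition}

\begin{proof}
We use the three-scenario argument of \cite{AIRS24}, with a random prediction.

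\paragraph{Construction of distributions.} For $z\in\{\pm1\}^{\lfloor n/2\rfloor}$ and $r\le1/4$, let $U^{z,r}$ give the elements $2k-1$ and $2k$ the masses $(1+\gamma z_k)/n$ and $(1-\gamma z_k)/n$. Here $\gamma=rn/\lfloor n/2\rfloor\le3r$, and a leftover element has mass $1/n$. This distribution is at distance $r$ from uniform.

Draw $z,z'$ independently and uniformly, and set $\hp=U^{z,d}$. The scenarios are:
\begin{enumerate}
\item[0.] $p$ is uniform, so \reject{} is an error.
\item[1.] $p=U^{z,\Delta}$. Then $\tv(p,\hp)=\alpha$, so \inacc{} is an error.
\item[2.] $p=U^{z',2\eps}$, so \accept{} is an error.
\end{enumerate}
Give the tester $\Poi(2s)$ samples. This raises each error probability to at most $0.11$. Let $N_i$ be the counts and $\lambda=2s/n$. Let $W_j$ be the law of the tester's view (coins, counts and answers) in scenario $j$. The three outputs have total probability one under $W_0$, so
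\begin{equation}\label{eq:three}
\tv(W_0,W_1)+\tv(W_0,W_2)\ge0.67 .
\end{equation}

\paragraph{The counts alone.} Relative to the uniform case, the counts of pair $k$ under $U^{z,r}$ have likelihood ratio $L_{z_k}=(1+\gamma z_k)^{N_{2k-1}}(1-\gamma z_k)^{N_{2k}}$. In the uniform case, $\E[L_aL_b]=e^{2\lambda\gamma^2ab}$. After averaging over $z$, the $\chi^2$-divergence of the count vector is therefore
\[
\cosh(2\lambda\gamma^2)^{\lfloor n/2\rfloor}-1\le e^{4s^2\gamma^4/n}-1 .
\]
By the upper bound on $s$, the count vectors in scenarios 1 and 2 are each within $0.01$ of that in scenario 0. In scenarios 0 and 2 the prediction is independent of the counts, so $\tv(W_0,W_2)\le0.01$.

\paragraph{The calls.} In scenario 1, given the counts, the $z_k$ are independent with means
\[
b_k=\tanh\big((N_{2k-1}-N_{2k})\operatorname{artanh}\gamma\big),\qquad|b_k|\le6\Delta\,|N_{2k-1}-N_{2k}| .
\]
Let $W_1'$ be the view when the counts are drawn as in scenario 0 and $z$ is drawn from this conditional law. Then $\tv(W_1,W_1')\le0.01$.

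A call reveals one $z_k$, whose law has divergence at most $b_k^2$ from a fair sign. The chain rule and Lemma~\ref{lem:overload}(a) give
\begin{align*}
\KL(W_1'\|W_0)&\le\E\sum_{k\text{ revealed}}b_k^2
\le72\Delta^2\Big(2Q\,C_1^2J(\lambda,\kappa)^2+n\lambda e^{-2\kappa}\Big)\\
&=O\big(QJ^2\Delta^2+e^{-\kappa}\big).
\end{align*}
By \eqref{eq:three} and Pinsker's inequality, the left side is at least $2(0.65)^2$. Since $\kappa$ is large, the claim follows.
\end{proof}

\subsection{The overload of a Poisson variable}\label{sec:overload}

\begin{proof}[Proof of Lemma~\ref{lem:overload}]
Let $J_0=J(\lambda,\kappa)-1$ and $\Phi(v)=v\ln(1+v/\lambda)$. If $\kappa\le\lambda$, then $J_0=\Theta(\sqrt{\lambda\kappa})$. Otherwise $J_0=\Theta(\kappa/\ln(2+\kappa/\lambda))$. In both cases $\Phi(J_0)=\Theta(\kappa)$. Note also that $\Phi(v)/v$ is increasing.

For (a), let $v=1+C_2J_0$ for a large constant $C_2$, and let $f(x)=\operatorname{sgn}(x-\lambda)(|x-\lambda|-v)_+$. By Fact~\ref{f:poi}(i) and (iii),
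\begin{align*}
\tfrac12\E[(N-\lambda)^2;|N-\lambda|\ge2v]&\le\E[(N-\lambda)f(N)]=\lambda\,\E[f(N+1)-f(N)]\\
&\le\lambda\Pr[|N-\lambda|>C_2J_0]\le2\lambda e^{-C_2\Phi(J_0)/2}\le\tfrac12\lambda e^{-2\kappa}.
\end{align*}
So $C_1=2C_2$ works.

For (b), choose $c_2\le1$ so that $3\Phi(c_2J_0)\le\kappa/4$. Let $v=\lfloor c_2J_0\rfloor$ and $t=\lceil\lambda-\frac12\rceil+v$. Then $t+1-\lambda\ge v+\frac12=\Omega(1+J_0)$.

The window $I=[\lambda-\frac12,\lambda+1+\sqrt\lambda]$ has probability at least an absolute constant $c_3>0$. For bounded $\lambda$ this holds because $I$ contains the integer nearest to $\lambda$, and for large $\lambda$ it follows from the central limit theorem. This settles the case $v=0$.

If $v\ge1$, then $v\ge c_2J_0/2\ge\sqrt\lambda$ when $\kappa_0$ is large. Every integer $k\in I$ then has $t\le k+v\le\lambda+3v$, so
\[
\frac{\Pr[N=k+v]}{\Pr[N=k]}\ge(1+3v/\lambda)^{-v}\ge e^{-3\Phi(v)}\ge e^{-\kappa/4}.
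\]
Hence $\Pr[N\ge t]\ge c_3e^{-\kappa/4}\ge e^{-\kappa/2}$.
\end{proof}

\section{Closeness testing}\label{sec:close}

\begin{theorem}\label{thm:close}
Let $0<\eps\le1/40$, $\alpha\in[0,1]$ and $CS_\alpha\le s\le cS_1$.
\begin{enumerate}
\item[(i)] There is an $(s,O(Q_\alpha(s)))$-tester for closeness.
\item[(ii)] Every $(s,Q)$-tester has $Q=\Omega(Q_\alpha(s))$.
\item[(iii)] Suppose that calls are replaced by an interactive protocol, with shared randomness, between the tester and a party who knows $\hp$. Then $\Omega(Q_\alpha(s))$ bits are necessary in the worst case, and $O(Q_\alpha(s)\log n)$ bits suffice.
\end{enumerate}
Both lower bounds hold even under the promise that $\tv(p,\hp)\le\alpha$.
\end{theorem}

The range of $s$ is nonempty only if $n^{2/3}/\eps^{4/3}\ge\sqrt n/\eps^2$, that is, $n\eps^4\ge1$. The hypotheses therefore imply
\begin{equation}\label{eq:range}
s\le2c\,n^{2/3}/\eps^{4/3}\le2cn,\qquad 1/(2c)\le Q_\alpha(s)\le2s/C^2 .
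\end{equation}

\subsection{Upper bound for closeness testing}

A \emph{signed sample} consists of a fair sign and a \emph{value}. The value is drawn from $p$ if the sign is $+1$, and from $q$ otherwise. Thus it has law $\mu=(p+q)/2$. Given the value $i$, the sign has mean $\delta_i=(p_i-q_i)/(p_i+q_i)$. We ignore elements with $\mu_i=0$. Note that $\sum_i\mu_i|\delta_i|=\tv(p,q)$.

Let $C_0=800\cdot96^2$. A round has parameters $k\le m\le n$ with $km\ge C_0n/\eps^4$. Define
\[
w_i=\max\Big\{\frac mn,\ \frac1{1+\lfloor n\hp_i\rfloor}\Big\},\qquad\theta=\frac{km\eps^2}{96n},\qquad\beta=\frac{\theta^2}{200}.
\]
Then $w_i\le1$ and $\theta\ge76800$.

\begin{algorithm}[One round of the matching tester]\label{alg:close}\leavevmode
\begin{enumerate}
\item Draw $\Poi(k)$ signed samples (the \emph{probes}) and $\Poi(m)$ more (the \emph{pool}).
\item For all $i$ and $j$, pair the $j$-th probe of value $i$ with the $j$-th pool sample of value $i$, if both exist. Let $U_i$ be the number of pairs of value $i$.
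\item Call the predictor on each $i$ with $U_i\ge1$, and compute $V=\sum_iw_i^2U_i$.
\item Repeat Steps 1--3 independently with $q$ replaced by $p$, obtaining $V'$.
\item If $V'>\beta$, output \inacc. Otherwise, if $V>4\beta$, output \reject.
\item Otherwise let $Z=\sum w_i\sigma\sigma'$. The sum is over the pairs of the first run, and $i,\sigma,\sigma'$ are the value and signs of a pair. Output \reject{} if $Z>\theta$, and \accept{} otherwise.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:pairs}
We have $\frac18k\mu_i\min(1,m\mu_i)\le\E U_i\le k\mu_i\min(1,m\mu_i)$. Every sum $F=\sum_ic_iU_i$ with fixed $c_i\in[0,1]$ satisfies $\Var F\le2\,\E F$.
\end{lemma}

\begin{proof}
The $U_i$ are independent. Each is $\min(A,B)$ for independent Poisson variables with means $a=k\mu_i\le b=m\mu_i$. The upper bound follows from $U_i\le A$ and $U_i\le AB$.

For the lower bound, split $A$ and $B$ into $r=\lceil b\rceil$ i.i.d.\ Poisson parts each, and count the indices where both parts are nonzero. This gives
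\[
\E U_i\ge r(1-e^{-a/r})(1-e^{-b/r})\ge\frac{ab}{4r}\ge\frac{a\min(1,b)}8 .
\]
Finally, Fact~\ref{f:poi}(ii) and (i) give
\[
\Var U_i\le a\Pr[A<B]+b\Pr[B<A]=\E[A;A\le B]+\E[B;B\le A]\le2\,\E U_i .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:round}
Fix $p,q,\hp$.
\begin{enumerate}
\item[(a)] If $\tv(p,\hp)\le\alpha$ and $k\ge C_0Q_\alpha(m)$, the round outputs \inacc{} with probability at most $4/\beta$.
\item[(b)] There is a \emph{bad event}, determined by the values of the samples, of probability at most $2/\theta$. Given any values outside it, the round gives a wrong verdict with probability at most $0.02$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $p_i\le2\hp_i$, then $w_i\min(1,mp_i)\le2m/n$, whichever term attains the maximum in $w_i$. The other elements have $p_i\le2(p_i-\hp_i)$, so their total mass is at most $2\alpha$. Hence
\[
\E V'\le k\sum_ip_iw_i^2\min(1,mp_i)\le2k(m/n+\alpha)\le\beta/2 .
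\]
The last step is equivalent to $k\ge C_0Q_\alpha(m)$. Lemma~\ref{lem:pairs} and Chebyshev's inequality give $\Pr[V'>\beta]\le4/\beta$.

(b) Given the values, the signs are independent. The pairs are disjoint, so $Z$ has conditional mean $G=\sum_iw_i\delta_i^2U_i$ and conditional variance at most $V$. If Step 6 is reached, then
\begin{equation}\label{eq:signs}
\Pr\big[\,|Z-G|\ge\theta\mid\text{values}\,\big]\le4\beta/\theta^2=0.02 .
\end{equation}

Suppose that $p=q$, so $G=0$. The bad event is $\{V'\le\beta,\ V>4\beta\}$. The variables $V$ and $V'$ have a common mean. If it is at least $2\beta$, then $\Pr[V'\le\beta]\le4/\beta$. Otherwise $\Pr[V>4\beta]\le1/\beta$. Both bounds are below $2/\theta$.

Suppose that $\tv(p,q)>\eps$. The bad event is $\{G<2\theta\}$. For every distribution $\hp$,
\[
\sum_i\frac{\mu_i}{w_i\min(1,m\mu_i)}\le\sum_i\frac{\mu_i}{w_i}+\frac1m\sum_i\frac1{w_i}\le\frac nm+\frac{2n}m .
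\]
By Cauchy--Schwarz and Lemma~\ref{lem:pairs},
\[
\eps^2\le\Big(\sum_i\mu_i|\delta_i|\Big)^2\le\frac{3n}m\sum_i\mu_iw_i\min(1,m\mu_i)\delta_i^2\le\frac{24n}{km}\,\E G .
\]
So $\E G\ge4\theta$, and $\Pr[G<2\theta]\le8/\E G\le2/\theta$.

In both cases, outside the bad event a wrong verdict requires the deviation in \eqref{eq:signs}. For all other $p,q$, no verdict is wrong.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:close}]
Run one round with $m=s/8$ and $k=C_0Q_\alpha(m)$. By \eqref{eq:range}, $k\le m\le n$. The number of samples is Poisson with mean at most $s/2$. The number of calls is at most the number of probes, which is Poisson with mean $2k$. Abort if either Poisson variable exceeds twice its mean. This has probability below $0.01$, so Lemma~\ref{lem:round} proves (i). A call needs only $i$ and the integer $\lfloor n\hp_i\rfloor$, which take $O(\log n)$ bits.
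\end{proof}

\subsection{Adapting to an unknown accuracy level}

\begin{theorem}\label{thm:search}
Let $\alpha^*=\tv(p,\hp)$. Each of the following is achieved by a procedure that is not told $\alpha^*$ and gives a wrong verdict with probability at most $1/10$.
\begin{enumerate}
\item[(a)] Given $s\le n$, it draws $O(s)$ samples in expectation. If $s\ge CS_{\alpha^*}$, it gives a verdict with probability at least $0.99$ and makes $O(Q_{\alpha^*}(s))$ calls in expectation.
\item[(b)] It always gives a verdict, and draws $O(S_{\alpha^*})$ samples in expectation.
\end{enumerate}
\end{theorem}

\begin{proof}
Algorithm~\ref{alg:close} does not use $\alpha$. We run rounds $r=0,1,\dots$ until one gives a verdict.

For (a), take $m_r=s$ and $k_r=2^rC_0n/(s\eps^4)$. Use fresh probes in each round, but keep the same two pools. Once $k_r>s$, output \inacc.

For (b), take $k_r=m_r=2^r\sqrt{C_0n}/\eps^2$ with fresh samples. Once $m_r>n$, replace the round by the tester of \cite{CDVV14} with error $0.01$. It costs $O(S_1)=O(m_r)$ samples.

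\paragraph{Proof of correctness.} Imagine that the samples of all rounds are drawn in advance. The threshold $\theta_r$ at least doubles in each round, so the bad events have total probability at most $4/\theta_0<0.01$. The stopping round is determined by the values alone. Conditioning on all values, we may therefore apply Lemma~\ref{lem:round}(b) to that one round. A wrong verdict has probability at most $0.04$.

\paragraph{Analysis of the cost.} Let $r^*$ be the first index with $k_r\ge C_0Q_{\alpha^*}(m_r)$. In (a), $k_{r^*}\le2C_0Q_{\alpha^*}(s)$, which is at most $s$ when $s\ge CS_{\alpha^*}$. In (b), $k_{r^*}=O(S_{\alpha^*})$.

By Lemma~\ref{lem:round}(a), a round $r\ge r^*$ fails to give a verdict with probability at most $4/\beta_r\le0.01\cdot4^{-r}$. Apart from the shared pools in (a), round $r$ uses $O(k_r)$ expected samples and calls if it is reached. Since $k_r$ doubles, the expected total is $O(k_{r^*})$. In (a), the sample bound holds for every $\alpha^*$, because the $k_r$ that are used sum to at most $2s$.
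\end{proof}

\subsection{Lower bound on the number of calls}\label{sec:lb}

Write $Q^*=Q_\alpha(s)$. Set $\rho=4s/n$, $\eta=\alpha/1000$ and $\zeta=n\eps^4\rho^3$. By \eqref{eq:range}, we can make $\rho$ and $\zeta$ as small as we wish by choosing $c$ small.

\paragraph{Constructing the distributions.} Each element independently receives a type, which determines its rates as follows. Each light element also receives an independent fair sign.
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Type & Probability & $\hp$ & $p$ & $q$ (yes case) & $q$ (no case)\\
\hline
heavy & $\rho$ & $1$ & $1$ & $1$ & $1$\\
hidden & $\eta\rho$ & $\rho$ & $1$ & $1$ & $1$\\
light & $1-\rho-\eta\rho$ & $\rho$ & $\rho$ & $\rho$ & $(1\pm10\eps)\rho$\\
\hline
\end{tabular}
\end{center}
The distributions are obtained by normalizing the rates.

The distance $\tv(p,\hp)$ is at most the number of hidden elements divided by $\rho n$. By Markov's inequality, it is at most $\alpha$ with probability at least $0.999$, in both cases.

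Let $L_\pm$ be the sets of light elements of each sign. With probability at least $0.999$, both have size at least $0.45n$ and the rates of $p$ sum to at most $3\rho n$. Then $p(L_\pm)\ge0.15$. In the no case, $q(L_\pm)=(1\pm10\eps)\,\tau\,p(L_\pm)$ for a common factor $\tau$. Using $L_+$ if $\tau\ge1$ and $L_-$ otherwise, we get $\tv(p,q)\ge1.5\eps$.

Let $x_i=(a_i,b_i)$ be independent Poisson counts with the rates of $i$ in $p$ and $q$. Let $y_i=\mathsf H$ if $i$ is heavy, and $y_i=\mathsf L$ otherwise. The \emph{labels} $y$ determine $\hp$. Ordering the counted samples at random gives i.i.d.\ samples from $p$ and from $q$, and there are at least $s$ of each with probability at least $0.999$.

The pairs $(x_i,y_i)$ are i.i.d. Call their law $P$ in the yes case and $P'$ in the no case. A correct tester accepts with probability at least $0.79$ under $P^{\otimes n}$ and at most $0.11$ under $P'^{\otimes n}$. This uses its correctness only on inputs with $\tv(p,\hp)\le\alpha$.

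\paragraph{Comparing the two laws.} For $x=(a,b)$, write $t=a+b$ and $f(x)=e^{-2}/(a!\,b!)$. Define
\[
\Gamma(x)=P'(x,\mathsf L)-P(x,\mathsf L),\qquad D(x)=\frac{\rho f(x)}6,\qquad M(x)=\rho(\rho+\eta)\rho^{(t-2)_+}f(x).
\]
We have $P(x,\mathsf H)=P'(x,\mathsf H)=\rho f(x)$, and hence $\sum_x\Gamma(x)=0$. For small $\rho$, we also have $M(x)\le D(x)$ and $P(x,\mathsf L)\ge(\eta\rho+\rho^t)f(x)\ge M(x)$.

The quantity $\Gamma(x)$ is a symmetric second difference in the rate of $q$, with step $10\eps\rho$. On $[0,2\rho]$, the second derivative of $e^{-\xi}\xi^b$ has absolute value at most $(b+1)^2(2\rho)^{(b-2)_+}$. Since $a+(b-2)_+\ge(t-2)_+$, Taylor's theorem gives
\[
|\Gamma(x)|=O\big(\eps^2\rho^2(t+1)^2(2\rho)^{(t-2)_+}f(x)\big).
\]
Now $(\rho+\eta)/(\eps^4\rho^2)=\Theta(Q^*)$. For $\rho\le1/32$ it follows that
\begin{equation}\label{eq:cells}
|\Gamma(x)|=O\big(\eps^2\rho^2f(x)\big),\qquad\frac{\Gamma(x)^2}{M(x)D(x)}=O\Big(\frac{4^{-t}}{Q^*}\Big).
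\end{equation}

\paragraph{Matching the marginals.} Define
\[
\tilde P(x,\mathsf L)=P(x,\mathsf L)+\Gamma(x),\qquad\tilde P(x,\mathsf H)=P(x,\mathsf H)-\Gamma(x).
\]
By \eqref{eq:cells} this is a distribution, and both of its marginals agree with those of $P$. Moreover,
\[
\chi^2(\tilde P\|P')=\sum_x\frac{\Gamma(x)^2}{\rho f(x)}=O(\eps^4\rho^3),
\]
so $\tv(\tilde P^{\otimes n},P'^{\otimes n})=O(\sqrt\zeta)$. Every correct tester therefore satisfies
\begin{equation}\label{eq:gap}
\Pr\nolimits_{P^{\otimes n}}[\accept]-\Pr\nolimits_{\tilde P^{\otimes n}}[\accept]\ge0.6 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:close}(ii)]
We may assume $Q\le Q^*\le n/4$. A call at $i$ reveals $y_i$. Through the normalization, it also reveals the number $H$ of heavy elements. For an integer $h$, let $\mathcal A_h$ run the tester for at most $Q$ calls, answering each from $y_i$ as if $H$ were $h$. The tester accepts exactly when $\mathcal A_H$ does.

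Fix $h$. Let $u(x)$ and $\tilde u(x)$ be the conditional probabilities of the label $\mathsf H$ given $x$, under $P$ and $\tilde P$. The counts have the same law in both cases. Revealing the label of an element with counts $x$ adds divergence at most
\[
\frac{(\tilde u(x)-u(x))^2}{u(x)(1-u(x))}=\frac{\Gamma(x)^2}{P(x,\mathsf H)P(x,\mathsf L)}=O(1/Q^*).
\]
By the chain rule and Pinsker's inequality, the two laws of the view of $\mathcal A_h$ are at distance $O(\sqrt{Q/Q^*})$.

It remains to account for $H$. Let $\mathcal E$ be the event that at least $n/2$ elements have counts $(0,0)$. It has probability at least $0.99$. Given a view in $\mathcal E$, the unrevealed labels are independent. At least $n/4$ of them equal $\mathsf H$ with probability $\Theta(\rho)$, under either law. So $H$ has conditional variance $\Omega(s)$. This remains true if we mix the two sets of parameters and omit one label.

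By Fact~\ref{f:bern}, the conditional probability of $H=h$ is $O(1/\sqrt s)$. Changing the parameters one at a time, the same fact shows that this probability differs between the two laws by $O(1/s)\sum_i|\tilde u(x_i)-u(x_i)|$. The sum has expectation
\[
n\sum_x|\Gamma(x)|=O(n\eps^2\rho^2)=O(\sqrt{s\zeta}).
\]
Thus the probability of the event $\{\mathcal A_h\text{ accepts},\ H=h\}\cap\mathcal E$ differs between the two laws by
\[
O\Big(\big(\sqrt{Q/Q^*}+\sqrt\zeta\big)\big/\sqrt s\Big).
\]
Under both laws $H$ is binomial, and $|H-4s|\le20\sqrt s$ with probability at least $0.99$. Summing over these values of $h$ and using \eqref{eq:gap}, we get
\[
0.6\le0.02+O\big(\sqrt{Q/Q^*}+\sqrt\zeta\big).
\]
Since $\zeta$ is small, $Q=\Omega(Q^*)$.
\end{proof}

\subsection{Lower bound for arbitrary conversations}

Now the tester holds the counts $x$ and the predictor holds the labels $y$. We move from $P$ to $\tilde P$ one $2\times2$ rectangle at a time. Let $e_x$ denote the unit mass at $x$.

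\begin{lemma}\label{lem:rect}
Let $P_0,P_1$ be distributions on a countable product set, with
\[
P_1-P_0=\Gamma\cdot(e_{x^1}-e_{x^0})\otimes(e_{y^1}-e_{y^0}),\qquad x^0\ne x^1,\quad y^0\ne y^1 .
\]
Let $0<M\le D$ and $|\Gamma|\le D$. Suppose that $P_0(x^1,y^1)\ge M$, and that both distributions give mass at least $3D$ to each of the other three corners $(x^a,y^b)$. Consider a randomized two-party protocol that exchanges at most $B$ bits, run on $n$ i.i.d.\ pairs. Its transcripts under $P_0$ and $P_1$ are at total variation distance at most $14|\Gamma|\sqrt{B/(MD)}$.
\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:close}(iii)]
With $x^0=(0,0)$ we have
\[
\tilde P-P=\sum_{x\ne x^0}\Gamma(x)\,(e_x-e_{x^0})\otimes(e_{\mathsf L}-e_{\mathsf H}).
\]
Add the terms to $P$ one at a time. The partial sums converge to $\tilde P$ in total variation. By \eqref{eq:cells} and the smallness of $\rho$, every partial sum gives mass at least $3D(x)$ to each of $(x^0,\mathsf H)$, $(x^0,\mathsf L)$ and $(x,\mathsf H)$, for every $x$. Also $|\Gamma(x)|\le D(x)$. Just before the step for $x$, the cell $(x,\mathsf L)$ has mass $P(x,\mathsf L)\ge M(x)$.

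So Lemma~\ref{lem:rect} applies to every step. Suppose that the protocol uses $B$ bits, and append one bit saying whether the tester accepts. By \eqref{eq:cells} and \eqref{eq:gap},
\[
0.6\le O\Big(\sqrt{(B+1)/Q^*}\Big)\sum_{t\ge1}(t+1)2^{-t}.
\]
As $Q^*$ is large by \eqref{eq:range}, this gives $B=\Omega(Q^*)$.
\end{proof}

\subsubsection{Changing one rectangle}

\begin{proof}[Proof of Lemma~\ref{lem:rect}]
If $|\Gamma|>M$, replace $M$ by $|\Gamma|$, exchanging $P_0$ and $P_1$ if necessary. This preserves the hypotheses and strengthens the conclusion. So assume $|\Gamma|\le M$. By conditioning on the shared randomness, we may also assume that all coins are private. Let $\Pi$ be the transcript.

\paragraph{A mixture representation.} Generate each pair $Z_i$ by first drawing a mode $W_i$.
\begin{itemize}
\item With probability $4M$, the mode is $\square$ and $Z_i$ is one of the four corners. It is uniform under $P_0$. Under $P_1$, its two coordinates are uniform with correlation $\Gamma/M$.
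\item With probability $2D$, the mode is $\mathsf a$ and $Z_i$ is uniform on $\{(x^0,y^0),(x^1,y^0)\}$.
\item With probability $2D$, the mode is $\mathsf b$ and $Z_i$ is uniform on $\{(x^0,y^0),(x^0,y^1)\}$.
\item Otherwise $Z_i$ is drawn from the remaining mass, and the mode records $Z_i$.
\end{itemize}
The remaining mass is nonnegative by hypothesis, and it is the same for $P_0$ and $P_1$. So $W$ has the same law in both cases.

Let $T=\{i:W_i=\square\}$. Given $W$, the parties can generate the pairs outside $T$ privately. Fact~\ref{f:hlps} and convexity then give
\begin{equation}\label{eq:sdpi}
\KL(\Pi_{P_1}\|\Pi_{P_0})\le(\Gamma/M)^2\,I(\Pi;Z_T\mid W).
\end{equation}
All mutual informations are taken under $P_1$.

\paragraph{Splitting the information.} Let $K_i=(W_i,Z_i)$ if $i\in T$, and $K_i=W_i$ otherwise. Let $K_{-i}=(K_j)_{j\ne i}$, which is independent of $(W_i,Z_i)$. For a mode $\omega$, put $I_i^\omega=I(\Pi;Z_i\mid K_{-i},W_i=\omega)$.

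The pairs are independent given $W$. Hence conditioning on further pairs can only increase each term in the chain rule, and
\begin{equation}\label{eq:up}
I(\Pi;Z_T\mid W)\le4M\sum_iI_i^\square .
\end{equation}
The pairs are also independent given $K$, so
\begin{equation}\label{eq:down}
B\ge I(\Pi;Z\mid K)\ge\sum_iI(\Pi;Z_i\mid K)=2D\sum_i(I_i^{\mathsf a}+I_i^{\mathsf b}).
\end{equation}

\paragraph{One coordinate.} Fix $i$ and a value of $K_{-i}$. The parties can again generate all other pairs privately. Let $\Pi_{ab}$ be the law of the transcript when $Z_i=(x^a,y^b)$. With $h$ the Hellinger distance, put $h_{\mathsf a}=h(\Pi_{00},\Pi_{10})$ and $h_{\mathsf b}=h(\Pi_{00},\Pi_{01})$.

By Fact~\ref{f:hell}(i), $h(\Pi_{00},\Pi_{11})=h(\Pi_{01},\Pi_{10})\le h_{\mathsf a}+h_{\mathsf b}$. So any two of the four laws have squared distance at most $8(h_{\mathsf a}^2+h_{\mathsf b}^2)$. Applying Fact~\ref{f:hell}(ii) and (iii) and averaging over $K_{-i}$, we get
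\[
I_i^\square\le192\,(I_i^{\mathsf a}+I_i^{\mathsf b}).
\]
Together with \eqref{eq:sdpi}--\eqref{eq:down}, this gives $\KL(\Pi_{P_1}\|\Pi_{P_0})\le384\,B\,\Gamma^2/(MD)$. Pinsker's inequality completes the proof.
\end{proof}

\appendix
\section{Background and existing results}\label{sec:facts}

\begin{fact}[Poisson variables; see, e.g., \cite{BLM13}]\label{f:poi}
Let $N\sim\Poi(\lambda)$, and let $f$ have polynomial growth.
\begin{enumerate}
\item[(i)] $\E[Nf(N)]=\lambda\,\E f(N+1)$.
\item[(ii)] (Poincar\'e inequality.) $\Var f(N)\le\lambda\,\E[(f(N+1)-f(N))^2]$. For a function of several independent Poisson variables, the variance is at most the sum of the corresponding terms.
\item[(iii)] (Bennett's inequality.) For $v\ge0$, $\Pr[|N-\lambda|\ge v]\le2\exp\big(-\frac v2\ln(1+v/\lambda)\big)$.
\end{enumerate}
\end{fact}

\begin{fact}\label{f:bern}
Let $X$ be a sum of independent Bernoulli variables, with variance $v>0$. For every integer $h$,
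\[
\Pr[X=h]=O(v^{-1/2}),\qquad\big|\Pr[X=h]-\Pr[X=h-1]\big|=O(v^{-1}).
\]
\end{fact}

\begin{proof}
For $|\xi|\le\pi$ we have $|\E e^{\mathrm i\xi X}|\le e^{-2v\sin^2(\xi/2)}\le e^{-2v\xi^2/\pi^2}$. By Fourier inversion, the two quantities are at most the integrals of this bound against $1$ and against $|\xi|$.
\end{proof}

\begin{fact}[{\cite[Eq.~(10) of the arXiv version]{HLPS19}}]\label{f:hlps}
Two parties hold $X,Y\in\{\pm1\}^k$, where the pairs $(X_i,Y_i)$ are i.i.d.\ unbiased signs with correlation $\gamma$. Let $\Pi$ be the transcript of an interactive protocol with private coins, and let $\Pi_\gamma$ be its law. Then
\[
\KL(\Pi_\gamma\|\Pi_0)\le\gamma^2I(\Pi;X,Y),
\]
where the mutual information is taken at correlation $\gamma$.
\end{fact}

\begin{fact}\label{f:hell}
Let $h^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$.
\begin{enumerate}
\item[(i)] (Cut-and-paste lemma \cite{BJKS04}.) If $\Pi_{ab}$ is the law of the transcript of a private-coin protocol on inputs $a,b$, then $h(\Pi_{00},\Pi_{11})=h(\Pi_{01},\Pi_{10})$.
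\item[(ii)] If $Z$ is a fair bit and $\Pi$ has law $\mu_Z$ given $Z$, then $I(\Pi;Z)\ge\frac14h^2(\mu_0,\mu_1)$.
\item[(iii)] If $Z$ has any law on four values and $\Pi$ has law $\mu_Z$ given $Z$, then $I(\Pi;Z)\le6\max_{z,z'}h^2(\mu_z,\mu_{z'})$.
\end{enumerate}
\end{fact}

\begin{proof}[Proof of (ii) and (iii)]
The quantity $\Lambda(\mu,\nu)=\sum(\mu-\nu)^2/(\mu+\nu)$ lies between $h^2$ and $2h^2$. For (ii), Pinsker's inequality applied to the posterior of $Z$ gives $I(\Pi;Z)\ge\Lambda(\mu_0,\mu_1)/4$.

For (iii), let $\bar\mu$ be the uniform average of the four laws. By convexity and $\bar\mu\ge(\mu_z+\mu_{z'})/4$,
\[
I(\Pi;Z)\le\max_z\chi^2(\mu_z\|\bar\mu)\le\max_z\sum_{z'\ne z}\Lambda(\mu_z,\mu_{z'}).\qedhere
\]
\end{proof}

\end{document}
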